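# The Learning Rate Sets the Sample Complexity of Layer-Wise Training on Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang, Fu and Lee showed that layer-wise gradient descent learns generic polynomial multi-index models from $d^{1+o(1)}$ samples. Their first stage has an infinite effective learning rate. We determine what happens at a finite learning rate $\eta$. The learning rate assigns a weight to each hidden direction, and hence a weighted degree $\deg_\eta f^*$ to the target. For all but finitely many $\eta$, with the other hyperparameters optimally tuned, the procedure needs $d^{\max(1,K)+o(1)}$ samples and $d^{K+o(1)}$ neurons, where $K=\lfloor\deg_\eta f^*\rfloor$. For a target of degree $p$, the sample complexity can therefore climb from $d$ through $d^2,d^3,\dots$ to $d^{p-1}$ as $\eta$ decreases past explicit constants. Longer training does not compensate, although it recovers the hidden subspace. At infinite learning rate, we show that the exact sample exponent after $T$ steps is $1+\frac{p-1}{pT+1}$, below the known $1+\frac1T$. Both results follow from exact formulas for the optimal limiting test error.

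## 1 Introduction

A Gaussian multi-index model $f^*(x)=g(Ux)$ depends on a few directions of a $d$-dimensional input. Rotation-invariant kernels need about $d^p$ samples to learn such a target of degree $p$ [GMMM21]. A two-layer network can do much better if its first layer is trained before its readout is fitted. One gradient step gives $\widetilde O(d^2)$ samples [DLS22]. Zhang, Wang, Fu and Lee [ZWFL25] observed that repeated steps from a small initialization perform a power iteration. They obtained $d^{1+1/T+o(1)}$ samples with $T$ steps, and $d^{1+o(1)}$ samples with $T\asymp\sqrt{\log d}$.

Their weight decay is the inverse of their step size, so each update discards the weights and keeps only the gradient. They remark that their argument needs large steps. It is less clear that the algorithm does. Small steps run a shifted power iteration, which has the same eigenvectors and finds the same subspace somewhat later. This leads to our question.

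> *How large must the learning rate be for layer-wise training to be sample-optimal, and what does a smaller one cost?*

### 1.1 Main contributions

Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of the population matrix that drives the power iteration. Give the $i$-th hidden direction the weight

$$\omega_i(\eta)=1-\frac{\log(1+\eta\lambda_i)}{\log(1+\eta\lambda_1)}.\tag{1}$$

Suppose that the smaller of the sample size and the width has exponent strictly between $k-1$ and $k$. Theorem 1 shows that the optimally tuned network then learns exactly the Hermite components of weighted degree less than $k$. The lower bound holds for every stopping time and every regularization of the readout. Changing the learning rate by a constant factor can thus change the sample complexity by an arbitrarily large power of $d$.

Theorem 2 treats the update of [ZWFL25]. Each step divides the effective dimension of the problem by $n/d$, which gives the exact sample exponent $1+\frac{p-1}{pT+1}$. For example, one step learns a quadratic target from $d^{4/3+o(1)}$ samples. The matching lower bound shows that this procedure needs a diverging number of steps to reach exponent one, at any polynomial width.

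### 1.2 Related works

**Learning multi-index models.** Specialized spectral algorithms learn polynomial targets from nearly linearly many samples [CM20, DLB25]. For networks, the guarantees closest to ours are [DLS22, ZWFL25]. Dandi et al. [DKL+24] show that $d^2$ samples are needed for neurons to specialize after one step. Theorem 2 shows that a wide network can generalize before any neuron specializes. Recent work studies Hessian transitions at $n\asymp d$ [MW26] and the advantage of full batches for single-index targets [KJW+26].

**The role of the learning rate.** In the proportional regime, the scaling with $d$ of one or two large steps determines the spikes they create [BES+22, MLHD24, MH26]. Tsiolis et al. [TME25] find learning-rate transitions in weak recovery for variants of online SGD, caused by implicit label transformations. Our transitions occur at constant learning rates, persist after subspace recovery, and are absent for single-index targets. That small initialization favors the leading eigendirection is known from matrix factorization [LLL21, SS21]. We compute the statistical cost of this bias.

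**Random features.** Polynomial barriers for kernels and random features were established in [GMMM21, MMM22], where high-degree components act as a self-induced ridge. Anisotropic versions appear in [GMMM20, BES+23, WL25], and the form of Theorem 2 parallels the effective-dimension law of [GMMM20]. We use these ideas, together with the small-ball method [KM15], the quadrature view of random features [Bac17], and the flat limit of kernels [BU21].

### 1.3 Notations

The link, activation and loss are fixed as $d\to\infty$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, do not depend on $d$. "With high probability" (w.h.p.) means with probability tending to one. For functions of $x$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Gaussian $L^2$. For $\alpha\in\mathbb N^r$, $h_\alpha$ is the orthonormal Hermite polynomial, $|\alpha|=\sum_i\alpha_i$, and $s^\alpha=\prod_{i\le r}s_i^{\alpha_i}$.

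## 2 Problem setup

Let $x\sim N(0,I_d)$ and $y=f^*(x)=g(Ux)$, where $U\in\mathbb R^{r\times d}$ has orthonormal rows and $g$ is a polynomial of degree $p$. The network is

$$f(x)=\sum_{l=1}^m a_l\,\sigma(w_l^\top x+b_l),$$

and its test error is $\|f-f^*\|^2$. We have two independent datasets $\mathcal D_1,\mathcal D_2$ of size $n$. Throughout,

$$n\asymp d^{\nu},\qquad m\asymp d^{\mu},\qquad \nu>1,\quad\mu>0,\quad m\text{ even}.$$

**Assumption 1.** The activation is smooth, each derivative of positive order is bounded, $\sigma'(0)=0$ and $\sigma''(0)=1$. For $1\le j\le p$, the functions $\sigma^{(j)}$ and $\sigma^{(j+1)}$ have no common zero in $[-3,3]$.

**Assumption 2.** The first-stage loss $\ell(t,y)$ has $|\partial_t^2\ell|\le C$. The function $\tau(y)=-\partial_t\ell(0,y)$ satisfies $|\tau(y)|\le C(1+|y|)$ and $\mathbb E\tau(y)=0$.

**Assumption 3.** The matrix $\Sigma=\mathbb E[\tau(y)xx^\top]$ has rank $r$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$.

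Write $\kappa=\lambda_1/\lambda_r$, and let $\widehat\Sigma$ be the empirical version of $\Sigma$ on $\mathcal D_1$. The eigenvectors $u_1,\dots,u_r$ of $\Sigma$ span the hidden subspace, so

$$f^*(x)=\sum_{|\alpha|\le p}g_\alpha\, h_\alpha(u_1^\top x,\dots,u_r^\top x).$$

### 2.1 Discussion of assumptions

Assumptions 2 and 3 are those of [ZWFL25], up to a sign convention. Negative definite $\Sigma$ is also covered, since changing the sign of $\tau$ only exchanges the two groups of neurons defined below. Assumption 1 holds for $1-\cos t$. By Rolle's theorem it also holds for $1-e^{-t^2/2}$ and $\log\cosh t$.

### 2.2 Training algorithm

**Algorithm 1 (layer-wise gradient descent).**

1. Set $a_l=(-1)^l$, $b_l=0$ and $w_l=\epsilon_0\xi_l$, with independent $\xi_l\sim N(0,I_d)$.
2. Repeat $T$ times: $W\leftarrow W-\eta_1(\nabla_W\widehat{\mathcal L}_{\mathcal D_1}+\beta_1W)$, where $\widehat{\mathcal L}_{\mathcal D_1}$ is the average of $\ell$ on $\mathcal D_1$.
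3. Rescale $W\leftarrow(A/\epsilon_0)W$, draw independent $b_l\sim\mathrm{Unif}[-3,3]$, and set $a=0$.
4. Take $T_2$ gradient steps of size $\eta_2$ in $a$ on $\frac1{2n}\sum_{\mathcal D_2}(f(x_i)-y_i)^2+\frac{\beta_2}2\|a\|^2$.

Here $A,\eta_1>0$, $\beta_2\ge0$ and $\iota:=1-\eta_1\beta_1\in[0,1]$. The *effective learning rate* is $\bar\eta=\eta_1/\iota\in(0,\infty]$.

The procedure of [ZWFL25] has $\bar\eta=\infty$ and performs the rescaling inside its last step. We depart from it in using independent Gaussian weights instead of paired spherical ones, and in fitting the readout with the square loss from zero.

For small $\epsilon_0$, the neurons initialized with $a_l=\pm1$ end near $S_\pm\xi_l$, where

$$S_\pm=A(\iota I\pm\eta_1\widehat\Sigma)^T.$$

We call a run *admissible* if it satisfies three conditions.

- The neurons have at most unit scale: $\|S_\pm\|_F\le1$.
- The initialization is small: $\epsilon_0\le\epsilon_\star$, with $\epsilon_\star$ given in (3).
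- The second stage is stable: $\eta_2$ is at most $2$ divided by the smoothness constant of its objective.

First-stage hyperparameters may depend on $d$ and $\mathcal D_1$. Second-stage hyperparameters may depend on everything.

## 3 Main results

With the weights (1), define

$$|\alpha|_\eta=\sum_i\omega_i(\eta)\alpha_i,\qquad \deg_\eta f^*=\max_{g_\alpha\ne0}|\alpha|_\eta,\qquad \mathcal E_k(\eta)=\sum_{|\alpha|_\eta>k}g_\alpha^2.$$

The last two quantities do not depend on the choice of eigenbasis.

If $\lambda_i=\lambda_1$, then $\omega_i=0$. Otherwise $\omega_i$ decreases strictly from $1-\lambda_i/\lambda_1$ to $0$ as $\eta$ goes from $0$ to $\infty$, because $t\mapsto\log\log(1+e^t)$ is strictly concave. Call $\eta$ *regular* if no $|\alpha|_\eta$ with $|\alpha|\le p$ is a positive integer. All but finitely many $\eta$ are regular.

**Theorem 1 (finite learning rate).** *Under Assumptions 1–3, fix a regular $\eta\in(0,\infty)$ and an integer $k\ge1$.*

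*(a) If $\min(\mu,\nu)<k$, then every admissible run with $\bar\eta\le\eta$ satisfies*
$$\|f-f^*\|^2\ge\mathcal E_k(\eta)-o_{\mathbb P}(1).$$
*There is no restriction on $T$, $T_2$ or $\beta_2$. If $\mu<k$, the bound holds for all readouts $a$ simultaneously.*

*(b) If $\min(\mu,\nu)>k-1$, there are deterministic hyperparameters, admissible w.h.p., for which*
$$\|f-f^*\|^2=\mathcal E_k(\eta)+o_{\mathbb P}(1).$$
*They have $\eta_1=\eta$, $\beta_1=0$, $T\asymp\log d$, and $T_2,\epsilon_0^{-1}\le d^{O(1)}$.*

Define the *sample exponent* as the infimum of the $\nu>1$ for which some width and some admissible run give vanishing test error. Define the *width exponent* likewise.

**Corollary 1.** *At a regular learning rate $\eta$, the sample exponent is $\max(1,\lfloor\deg_\eta f^*\rfloor)$ and the width exponent is $\lfloor\deg_\eta f^*\rfloor$.*

To see this, apply (b) with $k=\lfloor\deg_\eta f^*\rfloor+1$, and apply (a) with $k=\lfloor\deg_\eta f^*\rfloor$ when this is positive.

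Suppose that $f^*$ contains the term $h_p(u_r^\top x)$, so that $\deg_\eta f^*=p\,\omega_r(\eta)$. If $\kappa>p$, all sufficiently small learning rates have sample exponent $p-1$. The first stage then saves only one power of $d$ over a kernel. For regular $\eta$, the exponent is one exactly when

$$(1+\eta\lambda_r)^p>(1+\eta\lambda_1)^{p-2}.$$

This holds whenever $\eta\lambda_1\ge\kappa^{p/2}$. For $p\ge3$, that threshold is asymptotically sharp as $\kappa\to\infty$.

**Theorem 2 (infinite learning rate).** *Under Assumptions 1–3, let $\bar\eta=\infty$ and fix $T\ge1$. Put*
$$\chi=\max\{0,\,1-(\nu-1)T\},\qquad \mathcal E=\sum_{|\alpha|\chi>\min(\mu,\nu)}g_\alpha^2.$$

*(a) Every admissible run satisfies $\|f-f^*\|^2\ge\mathcal E-o_{\mathbb P}(1)$.*

*(b) If $\min(\mu,\nu)\notin\{\chi,2\chi,\dots,p\chi\}$, there are deterministic hyperparameters, admissible w.h.p. and with $T_2,\epsilon_0^{-1}\le d^{O(1)}$, for which $\|f-f^*\|^2=\mathcal E+o_{\mathbb P}(1)$.*

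Solving $\min(\mu,\nu)>p\chi$ gives the following.

**Corollary 2.** *With $T$ steps at $\bar\eta=\infty$ and width $d^\mu$, the threshold for vanishing test error is*
$$\nu=1+\max\Big\{\frac{p-1}{pT+1},\ \frac{1-\mu/p}{T}\Big\}.$$
*In particular, the sample exponent is $1+\frac{p-1}{pT+1}$.*

The exponent $1+1/T$ of [ZWFL25] is the limit $\mu\downarrow0$. For $T=1$, a wide network lowers the exponent from $2$ to $2p/(p+1)$.

## 4 Outline of the proof

This section is heuristic. The proofs are in the appendices.

### 4.1 Weak directions compete with the bulk

Call the $d-r$ uninformative directions the *bulk*. Let $R=(1+\eta\lambda_1)^T$, and normalize the leading coordinate of the neurons to size one. The $i$-th hidden coordinate then has size $R^{-\omega_i}$, and each bulk coordinate has size $R^{-1}$.

Now expand $\sigma(w^\top x+b)$ in $x$. The hidden monomial with exponent $\alpha$ has a coefficient of size $R^{-|\alpha|_\eta}$. Each of the roughly $d^k$ bulk monomials of degree $k$ has a coefficient of size $R^{-k}$.

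If $|\alpha|_\eta>k$, all of these bulk monomials are stronger than the one we want. Cancelling them takes $d^k$ neurons and $d^k$ samples. The comparison does not involve $R$, so no stopping time avoids it.

If $|\alpha|_\eta<k$, taking $R$ to be a large power of $d$ makes bulk terms of degree at least $k$ negligible. Only $O(d^{k-1})$ features remain.

At $\bar\eta=\infty$, each step multiplies the squared ratio of hidden to bulk coordinates by $n/d$. After $T$ steps, each hidden direction carries a fraction $d^{-\chi}$ of a neuron's squared norm. A monomial of degree $q$ then costs $d^{q\chi}$.

### 4.2 Comparison with the existing approaches

The Monte Carlo construction of the readout in [DLS22, ZWFL25] pays a power of the condition number of the features. At finite learning rate this number is polynomial in $d$. Our upper bound pays only for the effective dimension.

For the lower bound, the feature scales can be arbitrarily small and unequal, because $T$ is unrestricted. We therefore do not approximate the kernel matrix. We isolate one Hermite degree in a block of bulk coordinates and prove one-sided bounds from it.

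## 5 Further discussions

**Subspace recovery is not the bottleneck.** Consider the run in the proof of Theorem 1(b), in the coordinates of Appendix A.3. The first $r$ columns of $W$ have least singular value at least of order $\sqrt m\,d^{-1}R^{-\omega_r}$. The remaining columns have Frobenius norm $O_{\mathbb P}(\sqrt{m/d}\,R^{-1})$. If $T/\log d$ is a large constant, the top $r$ right singular vectors of $W$ therefore recover the hidden subspace, for every fixed $\eta$, $\nu>1$ and $\mu>0$. The first layer contains the subspace even where no readout can fit the target.

**Early stopping.** Theorem 1(b) trains until the hidden directions have polynomially different scales. In [ZWFL25], such a collapse is avoided by stopping at $T\asymp\sqrt{\log d}$. For large $\eta$, collapse costs nothing in the sample exponent. It does cost time in our analysis: the second stage takes $d^{O(1)}$ steps, where theirs takes $d^{o(1)}$.

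**Scope.** The lower bounds concern Algorithm 1 and are not computational lower bounds. They do not cover learning-rate schedules, nonsmooth activations, neurons of diverging norm, or joint training of both layers.

## 6 Numerical illustration

Take $\ell(t,y)=\frac12(t-y)^2$ and $f^*(x)=10h_2(x_1)+h_2(x_2)+h_6(x_2)$. Then $\kappa=10$ and $\deg_\eta f^*=6\omega_2(\eta)$. The transitions solve $(1+\eta\lambda_1/10)^6=(1+\eta\lambda_1)^{6-k}$. The table evaluates Corollary 1, with rounded endpoints; it is not a simulation.

| $\eta\lambda_1$ | below 2.03 | 2.03 to 15.4 | 15.4 to 80 | 80 to 972 | above 972 |
|---|---|---|---|---|---|
| samples | $d^5$ | $d^4$ | $d^3$ | $d^2$ | $d$ |

At $\bar\eta=\infty$, the exponents for $T=1,2,3$ are $12/7$, $18/13$ and $24/19$. The earlier bounds are $2$, $3/2$ and $4/3$.

## 7 Conclusions

For layer-wise training, many small steps cannot replace large ones. A finite learning rate fixes the relative growth rates of the hidden directions, and these rates determine the sample and width exponents. It remains open whether training both layers together removes this dependence.

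# Appendix

## A Feature learning

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the eigenvalues of $\widehat\Sigma$. Put

$$\gamma=(\log d)^{p+1}\sqrt{d/n},\qquad s_\star=A\max\{\iota-\eta_1\gamma,\ \eta_1/\sqrt n\}^T,\tag{2}$$

$$\Lambda=(1+(\lambda_1+2)\eta_1)^T,\qquad \epsilon_\star=\frac{\min(1,s_\star)^{4p}}{(1+A)\,m\,d^4\Lambda^3}.\tag{3}$$

### A.1 The empirical spectrum

**Lemma A.1.** *W.h.p. the following hold.*

1. *All samples in $\mathcal D_1$ have $\|x_i\|\le2\sqrt d$ and $|\tau(y_i)|\le\log^pd$.*
2. *$\|\widehat\Sigma-\Sigma\|_{\rm op}\le\gamma$.*
3. *At least $d^{1-o(1)}$ indices $i>r$ have $|\hat\lambda_i|\ge c\sqrt{d/n}$.*

*Proof.* Since $\mathbb P(|\tau(y)|>\log^pd)\le e^{-c\log^2d}$, the first claim is a union bound. Truncating $\tau$ at this level changes $\Sigma$ by less than any power of $d$. Bernstein's inequality on a net of the sphere then gives the second claim.

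Let $H$ be the compression of $\widehat\Sigma$ to the orthogonal complement of the hidden subspace, and condition on the labels. Each off-diagonal entry of $H$ has second moment $v=n^{-2}\sum_i\tau(y_i)^2$ and fourth moment $O(v^2)$, and $v\asymp1/n$ w.h.p. Entries with disjoint index pairs are independent. Chebyshev's inequality gives $\|H\|_F^2\ge cd^2/n$ w.h.p.

Since $\|H\|_{\rm op}\le\gamma$, the Eckart–Young theorem gives
$$\sum_{i>r}\hat\lambda_i^2\ge\|H\|_F^2-r\gamma^2\gtrsim d^2/n.$$
Each summand is at most $\gamma^2$, which proves the third claim. ∎

### A.2 Linearization

The next lemma adapts the argument of [ZWFL25] to general weight decay. Let $S_l$ be $S_+$ or $S_-$ according to the initial sign of $a_l$, and put $\bar w_l=S_l\xi_l$.

**Lemma A.2.** *If $\epsilon_0\le\epsilon_\star$, then w.h.p. the weights after step 3 satisfy $\max_l\|w_l-\bar w_l\|\le\zeta:=s_\star^{4p}$.*

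*Proof.* Work on the event of Lemma A.1, together with $\max_l\|\xi_l\|\le2\sqrt d$. Suppose that all current weights have norm at most $\epsilon$. Since $\sum_la_l=0$ and $\sigma'(0)=0$, we have $|f(x_i)|\le Cmd\epsilon^2$. Using $|\sigma'(t)-t|\le Ct^2$, we get

$$\|\nabla_{w_l}\widehat{\mathcal L}_{\mathcal D_1}+a_l\widehat\Sigma w_l\|\le Q\epsilon^2,\qquad Q=Cmd^2.$$

While $Q\epsilon\le1$, one step multiplies $\epsilon$ by at most $1+(\lambda_1+2)\eta_1$. By (3) and induction, $\epsilon\le2\sqrt d\,\Lambda\epsilon_0$ throughout.

Put $E=4Qd\Lambda^2\epsilon_0^2$. The distance $e_t$ from the linear iteration satisfies $e_{t+1}+E\le(1+(\lambda_1+2)\eta_1)(e_t+E)$. Hence $e_T\le\Lambda E$, and $Ae_T/\epsilon_0\le\zeta$. ∎

### A.3 Coordinates

From now on, condition on $\mathcal D_1$ in the event of Lemma A.1. The arguments below apply along every sequence of such datasets, so their conclusions also hold unconditionally.

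Use the eigenvectors of $\widehat\Sigma$ as coordinates. Then $S_\pm$ are diagonal, while the $\xi_l$ and the inputs in $\mathcal D_2$ remain independent standard Gaussians. Let $z$ denote the first $r$ coordinates of $x$; the others form the bulk. We write $h_\alpha$ for $h_\alpha(z)$. By the Davis–Kahan theorem, for a suitable eigenbasis of $\Sigma$,

$$\Big\|f^*-\sum_\alpha g_\alpha h_\alpha\Big\|\to0.\tag{4}$$

Put
$$s_{\pm,i}=|(S_\pm)_{ii}|,\qquad\rho_\pm=\|S_\pm\|_F,\qquad\rho_{\rm b}^2=\max_\pm\sum_{i>r}s_{\pm,i}^2.$$
For $i\le r$ we have $s_{-,i}\le s_{+,i}=(S_+)_{ii}$.

## B Proofs of Theorems 1 and 2

### B.1 Proof roadmap

Both theorems follow from two propositions, proved in Appendices B.4 and B.5.

**Proposition B.1 (components that are missed).** *Fix $\alpha$, an integer $j$ with $1\le j\le|\alpha|\le p$, and $\varepsilon\in(0,1)$. Consider an admissible run. Suppose that, for some $s_0\ge s_\star$, at least $d^{1-o(1)}$ bulk indices satisfy*
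$$s_0\le s_{\pm,i}\le s_0^{1/3}\quad\text{for both signs.}\tag{5}$$
*Put*
$$\mathcal R=\max\Big\{1,\ \max_\pm\frac{s_\pm^{2\alpha}}{s_0^{2j}\rho_\pm^{2(|\alpha|-j)}}\Big\}.$$
*If $\min(m,n)\,\mathcal R\le d^{j-\varepsilon}$, then $|\langle f,h_\alpha\rangle|\le o_{\mathbb P}(1)(1+\|f\|)$. If $m\mathcal R\le d^{j-\varepsilon}$, this holds for all readouts simultaneously.*

Suppose the conclusion holds for every $\alpha$ in a set $\mathcal H$. If $\|f\|\le2\|f^*\|$, then (4) and Bessel's inequality give

$$\|f-f^*\|^2\ge\sum_{\alpha\in\mathcal H}g_\alpha^2-o_{\mathbb P}(1).\tag{6}$$

If $\|f\|>2\|f^*\|$, then (6) follows from the triangle inequality.

**Proposition B.2 (components that are learned).** *Fix $j\ge0$ and a set $\mathcal A\subset\{\alpha:|\alpha|\le p\}$ containing $0$. Let $\epsilon_0\le\epsilon_\star$, and let $\beta=\beta_d$ satisfy the following.*

1. *$\rho_\pm\le d^{-c}$, $\beta\ge d^{-C}$ and $\zeta^2=o(\beta)$.*
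2. *$s_+^{2\alpha}/\beta\to\infty$ for $\alpha\in\mathcal A$, and $s_+^{2\alpha}/\beta\to0$ for the other $\alpha$ with $|\alpha|\le p$.*
3. *$d^j+\rho_{\rm b}^{2j+2}/\beta=o(\min(m,n))$.*

*Take $\beta_2=m\beta$, $\eta_2=1/(C_0m)$ with $C_0$ a large constant, and $T_2=\lceil\beta^{-1}\log^2d\rceil$. Then*
$$\|f-f^*\|^2=\sum_{\alpha\notin\mathcal A}g_\alpha^2+o_{\mathbb P}(1).$$

### B.2 Proof of Theorem 1

**Part (a).** All estimates here are uniform in $\bar\eta\in(0,\eta]$ and in $T$. Write $A'=A\iota^T$, so that $s_{\pm,i}=A'|1\pm\bar\eta\hat\lambda_i|^T$. Take $s_0=A'(1-\bar\eta\gamma)^T$, which equals $s_\star$ for large $d$.

Admissibility gives $A'(1+\bar\eta\hat\lambda_1)^T\le1$. For large $d$ we also have $(1+\bar\eta\gamma)^3\le(1-\bar\eta\gamma)(1+\bar\eta\hat\lambda_1)^2$. Hence every bulk index satisfies (5).

Fix a sign. For $i\le r$, put $q_i=|1\pm\bar\eta\hat\lambda_i|/(1-\bar\eta\gamma)$, and let $M=\max(1,q_1,\dots,q_r)$. Then $s_{\pm,i}=s_0q_i^T$ and $\rho_\pm\ge s_0M^T$. We claim that

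$$q_i\le M^{1-\omega_i(\eta)+o(1)}.\tag{7}$$

This is clear if $q_i\le1$ or $\lambda_i=\lambda_1$, so assume neither holds.

For the plus sign, $\log q_i=\log(1+\bar\eta\lambda_i)+O(\bar\eta\gamma)$. Therefore $\log q_i/\log q_1=1-\omega_i(\bar\eta)+O(\gamma)$.

For the minus sign, $q_i>1$ forces $\bar\eta\lambda_i\ge2-O(\gamma)$, and hence $\bar\eta\lambda_1\ge2+c$. Since $\log(t-1)/\log(t+1)$ increases on $(1,\infty)$,

$$\frac{\log q_i}{\log q_1}=\frac{\log(\bar\eta\lambda_i-1)}{\log(\bar\eta\lambda_1-1)}+O(\gamma)\le1-\omega_i(\bar\eta)+O(\gamma).$$

In both cases (7) follows from $\omega_i(\bar\eta)\ge\omega_i(\eta)$.

Now let $|\alpha|_\eta>k$. Then $|\alpha|>k$, and for large $d$, (7) gives
$$s_\pm^\alpha\le s_0^{|\alpha|}M^{T(|\alpha|-k)}\le s_0^k\,\rho_\pm^{|\alpha|-k}.$$
So Proposition B.1 applies with $j=k$ and $\mathcal R=1$. Conclude by (6).

**Part (b).** We may assume $k\le p$, since $\mathcal E_k(\eta)=0$ for all $k\ge p$. Let $\Delta=\min_{|\alpha|\le p}\big||\alpha|_\eta-k\big|$, which is positive by regularity. Take $T=\lceil C_1\log d\rceil$, where $C_1$ is any constant large enough that $R=(1+\eta\lambda_1)^T\ge d^{2p/\Delta}$. Set $A=1/(dR)$ and $\epsilon_0=\epsilon_\star$.

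Since $\gamma T\to0$,
$$s_+^{2\alpha}\asymp d^{-2|\alpha|}R^{-2|\alpha|_\eta},\qquad\rho_{\rm b}^2\asymp d^{-1}R^{-2},\qquad\rho_\pm^2\lesssim d^{-1},\qquad\zeta\le(dR)^{-4p}.$$
Proposition B.2 therefore applies with $\beta=R^{-2k}$, $j=k-1$ and $\mathcal A=\{\alpha:|\alpha|_\eta<k\}$. ∎

### B.3 Proof of Theorem 2

Here $s_{\pm,i}=A'|\hat\lambda_i|^T$, with $A'=A\eta_1^T$.

**Part (a).** We may assume $\chi>0$. Take $s_0=A'(c\sqrt{d/n})^T\ge s_\star$, with $c$ from Lemma A.1. That lemma gives
$$\rho_\pm^2=A'^2d^{\chi+o(1)},\qquad s_0^2=\rho_\pm^2d^{-1+o(1)},\qquad s_{\pm,i}^2=\rho_\pm^2d^{-\chi+o(1)}\quad(i\le r).$$
It also gives (5), because bulk entries are at most $s_0d^{o(1)}$ and $s_0\le d^{-1/2+o(1)}$.

With $j=|\alpha|$ we get $\mathcal R=d^{|\alpha|(1-\chi)+o(1)}$. So Proposition B.1 applies whenever $|\alpha|\chi>\min(\mu,\nu)$. Conclude by (6). These scales also show that, when $\chi>0$, every neuron is asymptotically orthogonal to the hidden subspace.

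**Part (b).** Take $\eta_1=\beta_1=1$, $A=d^{-\delta-\chi/2}$ and $\epsilon_0=\epsilon_\star$. Then
$$\rho_\pm\le d^{-\delta+o(1)},\qquad s_+^{2\alpha}\asymp d^{-|\alpha|(\chi+2\delta)},\qquad\zeta\le d^{-2p}.$$
Recall that $\chi<1$. For small $\delta>0$, Proposition B.2 applies with $j=0$, $\beta=d^{\delta-\min(\mu,\nu,p)}$ and $\mathcal A=\{\alpha:|\alpha|\chi<\min(\mu,\nu)\}$. ∎

### B.4 Proof of Proposition B.1

**Choice of a block.** Let $\delta=\varepsilon/(8p)$ and $D=\lceil d^{1-2\delta}\rceil$, so that $D^j\ge d^{j-\varepsilon/4}$. Among the indices satisfying (5), let $B$ consist of the $D$ with the smallest values of $\sum_\pm s_{\pm,i}^2/\rho_\pm^2$. Then

$$\sum_{i\in B}s_{\pm,i}^2\le d^{-\delta}\rho_\pm^2,\qquad s_0^2\le d^{-1+o(1)}.\tag{8}$$

Put $\vartheta^2=\max_\pm\sum_{i\in B}s_{\pm,i}^2$. Since $\vartheta^2\le\min(d^{-\delta},d\,s_0^{2/3})$, we have $\vartheta^{2+2/\delta}\le s_0^{2/3}$. So there is a constant $L$ with $\vartheta^{L+1}\le s_0^{4p}$.

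Write $V=(Ds_0^2)^j$, and let $Z$ denote a standard normal variable.

#### Case 1: $m\mathcal R\le d^{j-\varepsilon/2}$

Let $\bar f=\sum_la_l\sigma(\bar w_l^\top x+b_l)$, with $a$ arbitrary. Put $v_l=(\bar w_l)_B$ and $\varsigma_l=\|(\bar w_l)_{B^c}\|$.

W.h.p. all coordinates of all the $\xi_l$ have absolute value at most $\log d$. Then $\|v_l\|\le\vartheta\log d$ and $\varsigma_l\le\log d$. Also w.h.p. $\varsigma_l\ge s_0$ for all $l$, since $d^{1-o(1)}$ indices outside $B$ satisfy (5).

*Step 1: a lower bound on $\|\bar f\|$.* Condition on one sign group, and let $E$ be the span of its tensors $v_l^{\otimes j}$. Let $S$ be the matrix of the other group, restricted to $B$. Apply Lemma C.1 to that group, with the subspace $(S^{\otimes j})^{-1}E$. All singular values of $S^{\otimes j}$ are at least $s_0^j$. Doing this for both groups gives, w.h.p.,

$$\Big\|\sum_lt_lv_l^{\otimes j}\Big\|^2\ge cV\|t\|^2\qquad\text{for all }t\in\mathbb R^m.$$

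Let $F_l(t)=\mathbb E\,\sigma^{(j)}(t+\|v_l\|Z)$ and $\pi_l=\mathbb E\,F_l(b_l+\varsigma_lZ)^2$. Apply (12) in the variable $x_B$, and then average over the other coordinates. This gives

$$\|\bar f\|^2\ge cV\sum_la_l^2\pi_l.\tag{9}$$

By Gaussian integration by parts, neuron $l$ has inner product $\bar w_l^\alpha e_l/\sqrt{\alpha!}$ with $h_\alpha$, where $e_l=\mathbb E\,\sigma^{(|\alpha|)}(b_l+\|\bar w_l\|Z)$. By Cauchy–Schwarz and (9),

$$\langle\bar f,h_\alpha\rangle^2\le\frac{C\|\bar f\|^2}{V}\sum_l\frac{\bar w_l^{2\alpha}e_l^2}{\pi_l}.\tag{10}$$

*Step 2: a lower bound on $\pi_l$.* Since $\|v_l\|\to0$, Assumption 1 gives $|F_l|+|F_l'|\ge c$ on $[-3,3]$, and $|F_l'|,|F_l''|\le C$ everywhere.

Let $u=c'\varsigma_l/\log d$, with $c'$ a small constant. On $[b_l-u,b_l+u]$, the linear Taylor polynomial of $F_l$ at $b_l$ has mean square
$$F_l(b_l)^2+F_l'(b_l)^2u^2/3\gtrsim F_l(b_l)^2+u^2.$$
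The remainder is $O(u^2)$, so $F_l$ obeys the same lower bound. The density of $b_l+\varsigma_lZ$ on this interval is at least $c/\varsigma_l$. Hence

$$\pi_l\ge c\,\frac{F_l(b_l)^2+\varsigma_l^2}{\log^3d}.\tag{11}$$

*Step 3: the sum in (10) is at most $d^{o(1)}m\mathcal Rs_0^{2j}$.* If $j=|\alpha|$, Jensen's inequality gives $e_l^2\le\pi_l$, and the claim follows.

Suppose that $j<|\alpha|$. Split $[-3,3]$ into $O(1)$ intervals, on each of which $|F_l|$ or $|F_l'|$ is bounded below. This shows that $\mathbb P_b(|F_l(b)|\le t)\le Ct$.

For nonnegative weights $p_i$ summing to one and independent standard normals $Z_i$,
$$\mathbb P\Big(\sum_ip_iZ_i^2\le t^2\Big)\le e\prod_i(1+2p_i/t^2)^{-1/2}\le Ct.$$
With (8), this gives $\mathbb P(\varsigma_l\le t\|S_l\|_F)\le Ct$. Therefore the variables

$$X_l=\frac{\|S_l\|_F}{|F_l(b_l)|\,\varsigma_l}\,\mathbf 1\{\|v_l\|\le\vartheta\log d\}$$

have bounded moments of every order $q\in(0,1)$. Since $(\sum_lX_l)^q\le\sum_lX_l^q$, taking $q$ close to one shows that $\sum_lX_l\le md^{o(1)}$ w.h.p.

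By (11), $\pi_l\ge d^{-o(1)}|F_l(b_l)|\varsigma_l$. So the sum in (10) is at most $d^{o(1)}m\max_\pm s_\pm^{2\alpha}/\rho_\pm$. The claim follows because $\rho_\pm\ge\rho_\pm^{2(|\alpha|-j)}$.

*Step 4: conclusion.* We have shown that
$$\langle\bar f,h_\alpha\rangle^2\le d^{o(1)}m\mathcal RD^{-j}\|\bar f\|^2=o(\|\bar f\|^2).$$
By (9) and (11), $\|\bar f\|^2\ge d^{-o(1)}D^js_0^{2j+2}\|a\|^2$. By Lemma A.2, $\|f-\bar f\|^2\le Cms_0^{8p}\|a\|^2=o(\|\bar f\|^2)$. Thus $|\langle f,h_\alpha\rangle|=o(\|f\|)$, uniformly in $a$.

#### Case 2: $m\mathcal R>d^{j-\varepsilon/2}$

The hypothesis now gives $n\mathcal R\le d^{j-\varepsilon}$ and $m\ge nd^{\varepsilon/2}$. Let $\Phi_{il}=\sigma(w_l^\top x_i+b_l)$ for $x_i\in\mathcal D_2$, and define $\bar\Phi$ in the same way from $\bar w_l$. We bound the least singular value of $\Phi$ from below.

Condition on $\mathcal D_2$. W.h.p. all input coordinates have absolute value at most $\log d$, and the vectors $(x_i)_B$ satisfy Lemma C.1 with $E=\{0\}$.

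*Step 1: a small-ball bound.* Fix a unit vector $u\in\mathbb R^n$, and consider
$$G(\xi,b)=\sum_iu_i\,\sigma(\xi^\top S_+x_i+b).$$
Put
$$v_i=(S_+x_i)_B,\qquad t_i=b+\xi_{B^c}^\top(S_+x_i)_{B^c},\qquad F_i(t)=\mathbb E\,\sigma^{(j)}(t+\|v_i\|Z).$$
By (12) and Lemma C.1,
$$\mathbb E_{\xi_B}G^2\ge cVY,\qquad Y=\sum_iu_i^2F_i(t_i)^2.$$

Each $t_i$ is the sum of $b$ and a centered Gaussian with standard deviation at most $\log d$. So its density is at least $c/\log d$ on $[-2,2]$. Also $\int_{-2}^2F_i^2\ge c$, because $\|v_i\|\le\vartheta\log d\to0$. Thus $\mathbb EY\ge c/\log d$. Since $Y\le C$, the event $Y\ge c/\log d$ has probability at least $c/\log d$.

Fix $(b,\xi_{B^c})$ in this event. In $L^4(\xi_B)$, the function $G$ differs from its Taylor polynomial of degree $L$ by at most
$$C\sqrt n\,(\vartheta\log d)^{L+1}=o\big(\sqrt{V/\log d}\big).$$
Hypercontractivity therefore gives $\mathbb E_{\xi_B}G^4\le C(\mathbb E_{\xi_B}G^2)^2$. Applying the Paley–Zygmund inequality and averaging,
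$$\mathbb P_{\xi,b}\big(G^2\ge cV/\log d\big)\ge c/\log d.$$

*Step 2: uniformity in $u$.* As $u$ varies, these events are preimages of unions of two halfspaces in $\mathbb R^n$, so they have VC dimension $O(n)$. Their frequencies among the $m/2$ plus neurons are uniformly within $O_{\mathbb P}(\sqrt{n/m})$ of their probabilities. Hence $\bar\Phi\bar\Phi^\top\succeq c\,mV\log^{-2}d\cdot I$ w.h.p.

The same bound holds for $\Phi$, because $\|\Phi-\bar\Phi\|_F^2=O_{\mathbb P}(nm\,s_0^{8p})$.

*Step 3: the readout.* Along an eigenvector of $\Phi^\top\Phi/n$ with eigenvalue $t>0$, the output $a$ equals the minimum-norm interpolant multiplied by
$$\frac t{t+\beta_2}\Big(1-\big(1-\eta_2(t+\beta_2)\big)^{T_2}\Big)\in[0,2].$$
It has no component in the null space of $\Phi$. Therefore $\|a\|^2\le d^{o(1)}n/(mV)$ w.h.p., and

$$\langle f,h_\alpha\rangle^2\le Cm\|a\|^2\max_l\big(\bar w_l^{2\alpha}+\zeta^2\big)\le d^{o(1)}\,n\mathcal RD^{-j}\to0.\qquad∎$$

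### B.5 Proof of Proposition B.2

Let $\rho=\max_\pm\rho_\pm$, and choose a constant $L\ge p$ with $\rho^{2L+2}=o(\beta)$. Define

$$\phi_l(x)=\sigma(w_l^\top x+b_l),\qquad\psi_l(x)=\sum_{t=0}^L\frac{\sigma^{(t)}(b_l)}{t!}(\bar w_l^\top x)^t.$$

Let $\phi=(\phi_l)_l/\sqrt m$ and $\psi=(\psi_l)_l/\sqrt m$. With $\theta=\sqrt m\,a$, the network is $\theta^\top\phi$ and the penalty is $\beta\|\theta\|^2/2$.

Write $\widehat{\mathbb E}$ for the average over $\mathcal D_2$. By Taylor's theorem, Lemma A.2 and Markov's inequality, both $\mathbb E_x\|\phi-\psi\|^2$ and $\widehat{\mathbb E}\|\phi-\psi\|^2$ are $o_{\mathbb P}(\beta)$.

Put $f_{\mathcal A}=\sum_{\alpha\in\mathcal A}g_\alpha h_\alpha$ and $f_{\mathcal H}=\sum_{\alpha\notin\mathcal A}g_\alpha h_\alpha$.

*Step 1: effective dimension.* Split $\psi_l=\psi_l'+\psi_l''$, where $\psi_l'$ collects the terms of degree at most $j$ in the bulk coordinates. Then $\psi_l'$ involves $O(d^j)$ fixed monomials, and $\mathbb E\|\psi_l''\|^2\lesssim\rho_{\rm b}^{2j+2}$. By hypothesis 3, Lemma C.2 applies in two ways.

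- It applies to the random vector $\psi(x)\in\mathbb R^m$, conditionally on the neurons, with $n$ samples. The moment condition is hypercontractivity in $x$.
- It applies to the random polynomial $\psi_l\in L^2$ of a plus neuron, with $m/2$ samples.

To check the moment condition in the second case, let $(e_i)$ be an orthonormal basis of $\mathrm{span}(\sigma,\dots,\sigma^{(L)})$ in $L^2(\mathrm{Unif}[-3,3])$. These are finitely many bounded functions. Every linear functional of $\psi_l$ has the form $\sum_ie_i(b_l)P_i(\xi_l)$ with $\deg P_i\le L$, and hypercontractivity applies to each $P_i$.

*Step 2: approximation.* For $\alpha\in\mathcal A$, let
$$q_\alpha(\xi,b)=\frac{\sqrt{\alpha!}\;h_\alpha(\xi)\,\sigma^{(|\alpha|)}(b)}{s_+^\alpha\;\mathbb E_b[\sigma^{(|\alpha|)}(b)^2]}.$$
For a plus neuron, integration by parts in $\xi$ gives
$$\mathbb E_{\xi,b}[q_\alpha\psi_l(x)]=z^\alpha\big(1+O(\|S_+x\|+\|S_+x\|^L)\big).$$
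This is within $O(\rho)$ of $z^\alpha$ in $L^2$. Moreover, $\mathbb Eq_\alpha^2\lesssim s_+^{-2\alpha}=o(1/\beta)$.

Since $s_{+,i}\le1$, hypothesis 2 implies that $\mathcal A$ is downward closed. So $f_{\mathcal A}$ is a combination of the monomials $z^\alpha$, $\alpha\in\mathcal A$, with bounded coefficients. We obtain $\tilde f=\mathbb E[q\,\psi_l]$ with $\|\tilde f-f_{\mathcal A}\|\to0$ and $\beta\,\mathbb Eq^2\to0$.

Let $K_0=\mathbb E[\psi_l\otimes\psi_l]$, and let $\widehat K_0$ be its empirical version over the plus neurons. By Cauchy–Schwarz, $\langle\tilde f,(K_0+\beta)^{-1}\tilde f\rangle\le\mathbb Eq^2$. By Step 1, w.h.p.,
$$\min_t\Big\{\Big\|\tilde f-\sqrt{2/m}\sum_{l\text{ plus}}t_l\psi_l\Big\|^2+\beta\|t\|^2\Big\}=\beta\langle\tilde f,(\widehat K_0+\beta)^{-1}\tilde f\rangle\le2\beta\,\mathbb Eq^2.$$
Hence there is a vector $\theta^*$, independent of $\mathcal D_2$, with
$$\|\theta^{*\top}\phi-f_{\mathcal A}\|^2+\beta\|\theta^*\|^2=o_{\mathbb P}(1).$$

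*Step 3: estimation.* Let $\hat\theta$ be the ridge minimizer. Put
$$v=\hat\theta-\theta^*,\qquad K=\mathbb E_x[\psi\psi^\top],\qquad J^2=\widehat{\mathbb E}(v^\top\phi)^2+\beta\|v\|^2.$$
By Step 1 and the bound on $\phi-\psi$, w.h.p. $J^2\ge\frac14v^\top(K+\beta)v$.

Write $y-\theta^{*\top}\phi=f_{\mathcal H}+e$. By (4) and Step 2, $\widehat{\mathbb E}e^2=o_{\mathbb P}(1)$. The normal equations give

$$J^2=\widehat{\mathbb E}[e\,v^\top\phi]-\beta v^\top\theta^*+\widehat{\mathbb E}[f_{\mathcal H}\,v^\top(\phi-\psi)]+v^\top\mathbb E_x[f_{\mathcal H}\psi]+v^\top(\widehat{\mathbb E}-\mathbb E_x)[f_{\mathcal H}\psi].$$

The first three terms are $o_{\mathbb P}(1)J$ by Cauchy–Schwarz.

For the fourth term, integration by parts gives $|\langle h_\alpha,\psi_l\rangle|\lesssim|\bar w_l^\alpha|(1+\|\bar w_l\|^L)$. So $\|\mathbb E_x[f_{\mathcal H}\psi]\|^2$ has mean at most $C\max_{\alpha\notin\mathcal A}s_+^{2\alpha}=o(\beta)$.

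For the fifth term, Cauchy–Schwarz and hypercontractivity in each coordinate give
$$\mathbb E_{\mathcal D_2}\big\|(K+\beta)^{-1/2}(\widehat{\mathbb E}-\mathbb E_x)[f_{\mathcal H}\psi]\big\|^2\le\frac Cn\operatorname{tr}\big(K(K+\beta)^{-1}\big)=o_{\mathbb P}(1).$$

Thus $J^2\le o_{\mathbb P}(1)J$, and so $\|\hat\theta^\top\phi-f_{\mathcal A}\|=o_{\mathbb P}(1)$.

*Step 4: optimization.* In the variable $\theta$, the objective is $\beta$-strongly convex. It is $C_0$-smooth w.h.p., because $|\phi_l(x)|\le C(1+|w_l^\top x|)$ and $\rho\to0$. The step size in $\theta$ is $1/C_0$. After $T_2$ steps, the distance to $\hat\theta$ is at most $e^{-c\log^2d}\|\hat\theta\|$, and $\|\hat\theta\|^2\le\widehat{\mathbb E}y^2/\beta$. Hence $\|f-f_{\mathcal A}\|=o_{\mathbb P}(1)$, and (4) finishes the proof. ∎

## C Technical background

### C.1 Standard facts

**Hermite projection.** For a smooth function $G$ of a standard Gaussian vector, with derivatives of polynomial growth, projection onto Hermite degree $j$ gives
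$$\mathbb EG^2\ge\|\mathbb E\nabla^jG\|_F^2/j!.\tag{12}$$

**Hypercontractivity.** A polynomial $P$ of degree at most $L$ in a Gaussian vector satisfies $\|P\|_{L^q}\le(q-1)^{L/2}\|P\|_{L^2}$ for $q\ge2$.

**VC bound** [Ver18, Theorem 8.3.23]. For a class of events of VC dimension $v\ge1$ and $N$ i.i.d. samples, the expected supremum of the difference between frequency and probability is at most $C\sqrt{v/N}$.

**Heavy-tailed matrices** [Ver12, Theorems 5.62 and 5.45]. Let $X$ be an $M\times N$ matrix with independent isotropic columns $X_l$, where $M\ge N\ge2$. If $\|X_l\|^2=M$ almost surely, then
$$\mathbb E\Big\|\frac{X^\top X}M-I\Big\|_{\rm op}\le C\sqrt{\frac{\mathfrak m\log N}M},\qquad\mathfrak m=\frac1M\,\mathbb E\max_l\sum_{l'\ne l}\langle X_l,X_{l'}\rangle^2.\tag{13}$$
If $M=N$, then without any assumption on the norms,
$$\mathbb E\|X\|_{\rm op}\le\sqrt N+C\big(\log N\cdot\mathbb E\max_l\|X_l\|^2\big)^{1/2}.\tag{14}$$

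### C.2 Supporting technical lemmas

**Lemma C.1.** *Fix $j\ge1$ and $\delta>0$. Let $\xi_1,\dots,\xi_N$ be independent $N(0,I_D)$ vectors, with $2\le N\le D^{j-\delta}$. Let $E$ be a fixed subspace of $(\mathbb R^D)^{\otimes j}$ of dimension at most $N$. With probability tending to one as $D\to\infty$, uniformly in $E$,*
$$\operatorname{dist}\Big(\sum_lt_l\xi_l^{\otimes j},\,E\Big)^2\ge cD^j\|t\|^2\qquad\text{for all }t\in\mathbb R^N.$$

*Proof.* Take disjoint coordinate blocks $B_1,\dots,B_j$ of size $\lfloor D/j\rfloor$, and keep only the $M=\lfloor D/j\rfloor^j$ tensor entries in $B_1\times\dots\times B_j$. This does not increase distances. Enlarge the image of $E$ to dimension $N$, and let $P$ be the projection onto it.

The image $Y_l$ of $\xi_l^{\otimes j}$ is a tensor product of $j$ independent Gaussian vectors. W.h.p. $\|Y_l\|^2\ge M/2$ for all $l$. So it suffices to treat $X_l=\sqrt M\,Y_l/\|Y_l\|$, which is isotropic and independent of $\|Y_l\|$.

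This independence and hypercontractivity give $\|\langle X_l,v\rangle\|_{L^q}\le Cq^{j/2}$ for unit vectors $v$ and $q\ge2$. Taking $q\asymp\log D$ shows that both $\mathfrak m$ and $\mathbb E\max_l\|PX_l\|^2$ are $O(N\log^jD)$.

By (13), $X^\top X\succeq(M/2)I$ w.h.p. By (14), applied in the range of $P$, we have $\|PX\|_{\rm op}^2=o_{\mathbb P}(M)$. Subtracting the two bounds proves the lemma. ∎

**Lemma C.2.** *Let $X$ be a random vector in a finite-dimensional Hilbert space, with $\mathbb E\langle v,X\rangle^4\le C_4(\mathbb E\langle v,X\rangle^2)^2$ for all $v$ and a constant $C_4$. Let $K=\mathbb E[X\otimes X]$, and let $\widehat K$ be its empirical version from $N$ independent samples. Suppose $X=X'+X''$, where $X'$ lies in a fixed subspace of dimension $N_0$. Then*
$$N_\beta:=\operatorname{tr}\big(K(K+\beta)^{-1}\big)\le N_0+\mathbb E\|X''\|^2/\beta.$$
*If $N_\beta=o(N)$, then w.h.p. $\widehat K+\beta\succeq\frac12(K+\beta)$.*

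*Proof.* The eigenvalues of $K$ after the first $N_0$ sum to at most $\mathbb E\|X''\|^2$. This gives the first claim.

Let $\varphi(t)=\min(t^2,4C_4)$, and consider the vectors $v$ with $\langle v,(K+\beta)v\rangle=1$. Since $\varphi(t)\ge t^2-t^4/(4C_4)$, each of them satisfies $\mathbb E\varphi(\langle v,X\rangle)\ge\frac34\langle v,Kv\rangle$.

The function $\varphi$ is Lipschitz and vanishes at zero. By symmetrization and contraction, its empirical means deviate from their expectations by $O_{\mathbb P}(\sqrt{N_\beta/N})$, uniformly over these $v$. Hence $\langle v,(\widehat K+\beta)v\rangle\ge\frac34-o_{\mathbb P}(1)$ for all of them. ∎
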